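# On the Alphabet Size of Worst-Case Latency Optimal Codes in Geo-Distributed Data Storage Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $k$ files stored on $n$ geographically distributed nodes, each having room for one file. A storage code is worst-case latency optimal if every node can decode all the files within the round-trip time (RTT) to its $(k-1)$-th nearest neighbor. Acharya, Kumar and Cadambe gave a vertex-coloring condition under which a binary code achieves this. This paper asks how large the alphabet must be on an arbitrary network. We show that any field of size at least $k+(kn)^{1/3}$ suffices. We also show that the exponent $1/3$ is optimal for linear codes when $k\to\infty$ and $k=n^{o(1)}$: some networks then force alphabet size $n^{1/3-o(1)}$, whatever the sub-packetization. The same holds for nonlinear codes whose encoders have circuits of size $n^{o(1)}$. For unrestricted codes, the required size is $(1+o(1))(2n)^{1/4}$ when $k=3$ and $\Theta(n^{1/4})$ when $k=4$. The lower bounds persist if latencies may exceed the optimum by any factor less than $2$. At a factor of $2$, any field of size at least $2k$ suffices for all $n$, provided the RTTs obey the triangle inequality.

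## I. Introduction

A geo-distributed data store that cannot keep every file at every site must serve some requests from remote nodes. The delay is governed by the inter-node RTTs, and coding across files can reduce it [2]. Acharya, Kumar and Cadambe [1] studied the case of one stored file per node. Here a node needs at least $k-1$ other nodes to recover all $k$ files, and the best one can ask is that its $k-1$ nearest neighbors be enough.

In [1], this requirement is related to the chromatic number of an *extended graph* $\mathcal H$. An uncoded scheme meets it exactly when $\chi(\mathcal H)=k$, and a binary code meets it when $\chi(\mathcal H)=k+1$. On other networks, [1] uses a maximum distance separable (MDS) code of length $n$, whose field size grows linearly in $n$ for fixed $k$. The following examples show that the truth lies between these extremes.

**Example 1.** Let $k=3$. Take $8$ *hub* nodes and one *leaf* node for each pair of hubs, so that $n=36$. A leaf has RTT $1$ to its two hubs, and all other RTTs are $2$. Each leaf must decode three files from itself and its two hubs, so any two hubs must store linearly independent combinations. As $\mathbb F_2^3$ has only $7$ nonzero vectors, no scalar binary code is worst-case latency optimal.

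**Example 2.** Build the same network with $57$ hubs, so that $n=1653$. A Reed–Solomon code across all the nodes needs field size $q\ge1652$. The hubs form a clique in $\mathcal H$, so a Reed–Solomon code across the color classes of $\mathcal H$ still needs $q\ge56$. Theorem 1 below gives an optimal code over $\mathbb F_{11}$, and Lemma 4 shows that every optimal code needs at least $7$ symbols.

This paper determines how the required alphabet grows with $n$. For three and four files it grows as $n^{1/4}$. From five files onward, linear codes need strictly more, and their exponent tends to $1/3$ as $k$ grows. We do not determine the exact exponent for a fixed $k\ge5$.

Several works have followed [1]. They treat low average latency within the worst-case optimal class [3], non-uniform demands [4], and computational hardness and structured networks [5]. Ko and Rubenstein [9] had earlier obtained uncoded placements within a factor $3$ of the optimal latency on metric networks.

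The closest work on alphabet size is that of Gonen, Haviv, Langberg and Sprintson [6], on erasure codes with prescribed decoding sets. In our notation, their Theorem 1 gives a code over the smallest field with at least $\chi(\mathcal H)-1$ elements, which has size $O(k\sqrt n)$. They also use projective spaces to show that this coloring bound can be loose. For $n$ *arbitrary* decoding sets, an alphabet of order $\sqrt n$ can be necessary [8]. We get below $\sqrt n$ because each decoding set here belongs to a node and contains that node. To our knowledge, neither the cube-root upper bound nor a lower bound approaching it was known.

Section II sets up the model and Section III states the results. Section IV constructs the codes, and Section V constructs the networks for the lower bounds. Section VI evaluates the bounds for one-byte symbols, and Section VII lists open problems. The longer proofs are in the Appendix.

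## II. System Model and Problem Formulation

A network has node set $\mathcal N$ with $|\mathcal N|=n$, and symmetric RTTs $\tau(i,j)$, which are zero for $i=j$ and positive otherwise. It is *metric* if $\tau$ satisfies the triangle inequality. A network whose nonzero RTTs lie in $[1,2]$ is always metric. We assume $3\le k\le n$, since for $k=2$ an optimal uncoded scheme always exists [1, Corollary 1]. Logarithms are to base $2$.

**Definition 1 (Storage code).** A code over an alphabet $\Sigma$ of size $Q\ge2$ consists of encoders $X_i:\Sigma^k\to\Sigma$, $i\in\mathcal N$. Node $i$ stores $X_i(W)$, where $W=(W_1,\dots,W_k)$ are the files. The code is *linear* with sub-packetization $\alpha$ if $\Sigma=\mathbb F_q^\alpha$ and the encoders are $\mathbb F_q$-linear, in which case $Q=q^\alpha$. It is *scalar* if $\alpha=1$.

Longer files are cut into symbols and encoded stripe by stripe.

### A. Worst-case Latency and Stretch

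The worst-case latency $L^{(i)}_{\max}$ at node $i$ is the least $L$ such that the contents of the nodes within RTT $L$ of $i$ determine $W$. Let $\lambda^{(i)}$ be the RTT from $i$ to its $(k-1)$-th nearest other node. Fewer than $k$ symbols cannot determine $W$, so $L^{(i)}_{\max}\ge\lambda^{(i)}$.

**Definition 2.** A code has *stretch* $\sigma$ if $L^{(i)}_{\max}\le\sigma\lambda^{(i)}$ at every node $i$. It is *worst-case optimal* if it has stretch $1$.

As in [1], a *nearest-neighbor graph* $\mathcal G_{k-1}$ gives each node $k-1$ nearest other nodes as its neighbors, with ties broken arbitrarily. Let $N_i$ consist of $i$ and its neighbors. A code is *admissible* on $\mathcal G_{k-1}$ if the contents of each $N_i$ determine $W$. Such a code is worst-case optimal. The extended graph $\mathcal H$ is the union of the cliques on the sets $N_i$. We write $\Delta$ for the largest number of indices $i$ for which $N_i$ contains a given node.

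### B. Required Alphabet Size

Let $Q_{\rm lin}(n,k)$ be the least $Q$ such that every network with $n$ nodes and $k$ files has a worst-case optimal linear code with alphabet size at most $Q$. Define $Q_{\rm any}(n,k)$ in the same way for arbitrary codes. Clearly $Q_{\rm any}\le Q_{\rm lin}$.

## III. Main Result

The upper bound needs no assumption on the RTTs.

**Theorem 1 (Codes over small fields).** *On every network and every $\mathcal G_{k-1}$, an admissible scalar linear code over $\mathbb F_q$ exists whenever the prime power $q$ satisfies one of the following:*

- *(a) $q\ge k+(kn)^{1/3}$;*
- *(b) $k\in\{3,4\}$ and $q\ge k+((k-1)n)^{1/4}$;*
- *(c) $q\ge k+\sqrt\Delta$.*

The lower bounds use metric networks with only two RTT values.

**Theorem 2 (Linear codes).** *For every integer $r\ge1$ there is a constant $c_r>0$ with the following property. If $2r+1\le k\le n/2$, there is an $n$-node network with RTTs in $\{1,2\}$ on which every linear code of stretch less than $2$, with any sub-packetization, satisfies*
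$$Q>c_r\left(\frac{n}{\log^2n}\right)^{r/(3r+1)}.$$

**Theorem 3 (Nonlinear codes).**

- *(a) For $3\le k\le n$, there is an $n$-node network with RTTs in $\{1,2\}$ on which every code of stretch less than $2$ satisfies $Q\ge\lfloor(2(n-k))^{1/4}\rfloor$.*
- *(b) Let $r\ge 1$, $2r+1\le k\le n/2$ and $B\ge1$. Let $\mathcal F$ be any family of at most $2^B$ encoders, possibly over different alphabets. There is an $n$-node network with RTTs in $\{1,2\}$ on which every code of stretch less than $2$ with all its encoders in $\mathcal F$ satisfies $Q>c_r(n/(kB))^{r/(3r+1)}$.*

**Corollary 1.** *As $n\to\infty$, the following hold.*

1. *For $k=3$, both $Q_{\rm lin}$ and $Q_{\rm any}$ equal $(1+o(1))(2n)^{1/4}$. For $k=4$, both are $\Theta(n^{1/4})$.*
2. *For fixed $k\ge5$ and $r=\lfloor(k-1)/2\rfloor$, we have $n^{r/(3r+1)-o(1)}\le Q_{\rm lin}(n,k)\le O(n^{1/3})$.*
3. *If $k\to\infty$ and $k=n^{o(1)}$, then*
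$$Q_{\rm lin}(n,k)=n^{1/3+o(1)}.$$
*In this range, for any given $s=n^{o(1)}$, some network also forces $Q\ge n^{1/3-o(1)}$ on all worst-case optimal codes whose encoders have Boolean circuits of size at most $s$.*

*Proof.* The upper bounds follow from Theorem 1, since there is a prime between $x$ and $(1+o(1))x$. The lower bound in 1) is Theorem 3(a), and that in 2) is Theorem 2. For 3), apply Theorem 2 with $r$ fixed and arbitrarily large.

For circuits, it is enough to consider $Q\le n$, with symbols written in binary. The number of encoders computed by circuits of size at most $s$ is then $2^B$ with $B=n^{o(1)}$, so Theorem 3(b) applies. ∎

The restriction to stretch less than $2$ is sharp.

**Theorem 4 (Stretch two).** *Every metric network has a scalar linear code of stretch $2$ over every field $\mathbb F_q$ with $q\ge2k$.*

Finally, the condition $\chi(\mathcal H)=k+1$ under which [1] obtains binary codes cannot be relaxed by even one color.

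**Proposition 1.** *Let $m\ge3$ and $k\ge\binom m2+2$. There is a metric network with $\chi(\mathcal H)=k+m-2$ on which every code of stretch less than $2$ has $Q\ge m-1$. In particular, for every $k\ge8$ there is a network with $\chi(\mathcal H)=k+2$ and no worst-case optimal code with $Q=2$.*

## IV. Coded Storage Schemes over Small Fields

A scalar linear code stores $\langle g_u,W\rangle$ at node $u$, for some $g_u\in\mathbb F_q^k$. We choose these vectors one at a time, each avoiding a list of subspaces, as in [7]. The order of the nodes is a weighted form of the smallest-last order of [10].

### A. Codes Admissible on $\mathcal G_{k-1}$

For $U\subseteq\mathcal N$, call an assignment $(g_u)_{u\in U}$ *valid* if the vectors on $N_i\cap U$ are linearly independent for every $i\in\mathcal N$. A valid assignment on $\mathcal N$ is an admissible code.

Completing a set $N_i$ rules out a fraction $1/q$ of the candidate vectors, while any earlier step within $N_i$ rules out at most $1/q^2$. There are few steps of the first kind because $i\in N_i$, which gives
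$$|\{i:N_i\subseteq U\}|\le|U|.\tag{1}$$

**Lemma 1.** *Let $q>k$ and $s\ge1$. Suppose that every set of at most $s$ nodes has a valid assignment, and that*
$$(k-1)n\le q(q-k)s.\tag{2}$$
*Then $\mathcal N$ has a valid assignment.*

*Proof.* For $u\in U$, define the load
$$\omega_U(u)=\sum_{i:\,u\in N_i}q^{|N_i\cap U|-1-k}.$$
To extend a valid assignment from $U\setminus\{u\}$ to $U$, the vector $g_u$ must avoid one subspace of dimension $|N_i\cap U|-1$ for each $i$ with $u\in N_i$. These subspaces contain at most $q^k\omega_U(u)$ vectors in total. The extension therefore exists if $\omega_U(u)<1$.

Separating the sets $N_i\subseteq U$ from the others and using (1), we get
$$\frac1{|U|}\sum_{u\in U}\omega_U(u)=\frac1{|U|}\sum_{i\in\mathcal N}|N_i\cap U|\,q^{|N_i\cap U|-1-k}\le\frac kq+\frac1{q^2}\min\left\{\frac{(k-1)n}{|U|},\,\Delta\right\}.\tag{3}$$
If $|U|>s$, the right side is less than $1$ by (2). Hence some $u\in U$ has load less than $1$, and induction on $|U|$ completes the proof. ∎

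The initial $s$ nodes can be supplied by an MDS code. They can also be supplied by a set of vectors of which any $k-1$ are independent. Let $M(k,q)$ be the largest size of such a set in $\mathbb F_q^k$. These sets are the parity-check columns of MDS and almost MDS codes [14].

**Lemma 2.** *Every set of at most $M(k,q)-k(q+k-2)$ nodes has a valid assignment.*

*Proof.* See Appendix A. ∎

*Proof of Theorem 1.* (a) Any set of at most $q$ nodes has a valid assignment, given by the vectors $(1,a,\dots,a^{k-1})$ for distinct $a\in\mathbb F_q$. Since $q^2(q-k)\ge kn$, Lemma 1 applies with $s=q$.

(b) The points of the projective plane give $M(3,q)\ge q^2+q+1$. An elliptic quadric in $PG(3,q)$ has $q^2+1$ points with no three collinear [13], so $M(4,q)\ge q^2+1$. By Lemma 2 we may take
$$s=q^2-2q-2\quad(k=3),\qquad s=q^2-4q-7\quad(k=4).\tag{4}$$
The hypothesis forces $q\ge5$ when $k=3$ and $q\ge7$ when $k=4$. In both cases $s\ge(q-k)^2$, so $q(q-k)s\ge(q-k)^4\ge(k-1)n$.

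(c) Here $q(q-k)>\Delta$, so the right side of (3) is less than $1$ for every nonempty $U$. The same induction applies, starting from the empty set. ∎

**Remark 1.** For fixed $k$, any bound $Q_{\rm lin}(n,k)=\Omega(n^\theta)$ with $\theta>0$ implies $M(k,q)=O(q^{1/\theta-2})$. To see this, note that $\theta\le1/3$, so we may assume $M(k,q)\ge2k(q+k-2)$. Lemmas 1 and 2 then give $Q_{\rm lin}(n,k)\le q$ for some $n$ of order $q^2M(k,q)$.

With $r=\lfloor(k-1)/2\rfloor$, the sphere-packing bound gives $M(k,q)=O(q^{1+1/r})$, after shortening once if $k$ is even. This corresponds to $\theta=r/(3r+1)$. A larger exponent in Corollary 1(2) would therefore improve the sphere-packing exponent for almost MDS codes. We know of no such improvement.

### B. Codes of Stretch Two

*Proof of Theorem 4.* Fix $\mathcal G_{k-1}$ and order the nodes by nondecreasing $\lambda^{(i)}$. For each node $x$, let $F_x$ consist of the first $k$ nodes $i$ with $x\in N_i$, or of all such nodes if there are fewer than $k$. Call $i$ *early* if $i\in F_x$ for every $x\in N_i$.

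Consider the sets $N_i$ with $i$ early, together with the sets $F_x$ of size $k$. A node $y$ lies in at most $k$ sets of the first kind, since their indices belong to $F_y$. It lies in at most $k$ sets of the second kind, since $y\in F_x$ implies $x\in N_y$.

Choose the vectors one at a time, keeping each of these sets independent. Each choice must avoid at most $2k\le q$ proper subspaces, whose union has at most $1+q(q^{k-1}-1)<q^k$ elements. Thus all these sets become bases.

An early node $i$ decodes from $N_i$. If $i$ is not early, then $i\notin F_x$ for some $x\in N_i$. In that case $|F_x|=k$, and every $u\in F_x$ precedes $i$. Hence
$$\tau(i,u)\le\tau(i,x)+\tau(x,u)\le\lambda^{(i)}+\lambda^{(u)}\le2\lambda^{(i)},$$
and $i$ decodes from $F_x$. ∎

## V. Networks that Require a Large Alphabet

### A. Hub Networks and Arrays

**Definition 3.** A *hub network* with parameter $r$ has a set $A$ of $k-1-2r$ *anchors*, a set of $m$ *hubs* labeled $1,\dots,m$, and at least one *leaf*. Each leaf $v$ has a set $S_v$ of $2r$ hubs, and has RTT $1$ to every node in $A\cup S_v$. All other RTTs between distinct nodes are $2$.

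An *array* consists of a finite set $\Omega$ and maps $Y_1,\dots,Y_m:\Omega\to\Sigma$. Call $S\subseteq[m]$ *free* if $(Y_x(w))_{x\in S}$ is uniform on $\Sigma^S$ when $w$ is uniform on $\Omega$. Subsets of free sets are free.

Fix a symbol $0\in\Sigma$, which is the zero vector in the linear case. The *hub array* of a code is obtained by restricting the encoders of the hubs to
$$\Omega=\{w\in\Sigma^k:\ X_a(w)=X_a(0,\dots,0)\text{ for all }a\in A\}.$$

**Lemma 3.** *If a code on a hub network has stretch less than $2$, then $|\Omega|=Q^{2r+1}$ and every $S_v$ is free in its hub array.*

*Proof.* A leaf $v$ has $\lambda^{(v)}=1$, so it must decode from the $k$ nodes in $A\cup S_v\cup\{v\}$. Their joint encoding map $\Sigma^k\to\Sigma^k$ is injective, hence bijective. Fixing the anchor symbols leaves a bijection from $\Omega$ to $\Sigma^{S_v\cup\{v\}}$. ∎

### B. Explicit Networks

The next lemma is the strength-two case of Rao's bound [11].

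**Lemma 4.** *If $m\ge2$ and every pair in $[m]$ is free, then $m(Q-1)\le|\Omega|-1$.*

*Proof.* The real functions of $Y_x$ with mean zero form a space of dimension $Q-1$. These $m$ spaces are pairwise orthogonal in $\mathbb R^\Omega$, and all are orthogonal to the constants. ∎

*Proof of Theorem 3(a).* Put $Q_0=\lfloor(2(n-k))^{1/4}\rfloor-1$. There is nothing to prove unless $Q_0\ge2$. Take $r=1$ and $m=Q_0^2+Q_0+2$. Then $m+1\le(Q_0+1)^2$, so $m+\binom m2\le n-k$. There are thus enough leaves for every pair of hubs to occur as some $S_v$. Lemmas 3 and 4 give $m\le Q^2+Q+1$, whence $Q>Q_0$. ∎

*Proof of Proposition 1.* Take a set $A$ of $k-2$ anchors, $m$ hubs and no other nodes. Give each anchor $a$ a pair $P_a$ of hubs, so that every pair occurs. Let $a$ have RTT $1$ to the other anchors and to $P_a$, and let all remaining RTTs be $2$.

Then $N_a=A\cup P_a$, so $\mathcal H$ is complete on $k+m-2$ nodes. If the stretch is less than $2$, each anchor $a$ decodes from $N_a$. As in Lemma 3, $|\Omega|=Q^2$ and every pair of hubs is free. Lemma 4 gives $m\le Q+1$. The last assertion is the case $m=4$. ∎

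### C. Random Networks

For $r>1$, using one leaf for each $2r$-set of hubs would take too many nodes. We show instead that a noticeable fraction of these sets fail to be free, so that a small random sample finds one.

**Lemma 5.** *For every $r\ge1$ there are constants $C_r\ge1$ and $\delta_r\in(0,1]$ with the following property. In any array with $|\Sigma|=Q\ge2$, $|\Omega|=Q^{2r+1}$ and $m\ge C_rQ^{1+1/r}$, at least a fraction $\delta_r/Q^2$ of the $2r$-subsets of $[m]$ are not free.*

*Proof.* See Appendix B. ∎

In this range of $m$, Rao's bound yields one set that is not free. Lemma 5 is a counting version, proved by adapting the moment approach to that bound (cf. [12]). It does not assume linearity. The order $Q^{-2}$ is best possible, since it is the order of the probability that $2r$ random vectors in $\mathbb F_Q^{2r+1}$ are dependent.

To prove Theorems 2 and 3(b), we take about $Q^{1+1/r}$ hubs and choose the sets $S_v$ at random. About $Q^2$ leaves are enough to halve the chance that a given hub array passes all the tests. A linear hub array is described by $O(\log^2Q)$ bits per hub, so $O(Q^{3+1/r}\log^2Q)$ leaves exclude all of them. Appendix C gives the details.

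**Remark 2.** Ties among the RTTs play no role. For small $\eta>0$, replace the RTTs equal to $1$ by distinct values in $[1,1+\eta]$, and those equal to $2$ by distinct values in $[2-\eta,2]$. The network stays metric, and the lower bounds hold for every stretch less than $(2-\eta)/(1+\eta)$.

## VI. Application to Byte-Oriented Storage

Storage codes are commonly implemented over $\mathbb F_{256}$. Table I lists values of $n$ up to which each method guarantees a worst-case optimal code over this field on *every* network.

The coloring column combines [6, Theorem 1] with the inequality $\chi(\mathcal H)(\chi(\mathcal H)-1)\le nk(k-1)$, which follows by counting the edges of $\mathcal H$. The last column is (2), with $s$ as in (4) for $k=3,4$ and $s=q$ for $k=10$.

**Table I.** Guaranteed network sizes over $\mathbb F_{256}$.

| $k$ | Extended Reed–Solomon | Coloring of $\mathcal H$ | Lemmas 1 and 2 |
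|---|---|---|---|
| 3 | 257 | 11,050 | 2,105,672,448 |
| 4 | 257 | 5,525 | 1,387,115,520 |
| 10 | 257 | 736 | 1,791,317 |

For $k=3$, the network of Example 1 built with $256^2+256+2$ hubs has 2,164,458,115 nodes. By Lemmas 3 and 4, it has no worst-case optimal code with one-byte symbols, linear or not. The guarantee in the first row is therefore within $3\%$ of the best possible.

## VII. Conclusion and Future Work

When $k\to\infty$ and $k=n^{o(1)}$, linear codes with symbols of $(\frac13+o(1))\log n$ bits achieve optimal worst-case latency on every network, and on some networks no shorter symbols do. On metric networks, the dependence on $n$ disappears exactly at stretch $2$.

The problem left open in [1] is to minimize average latency among admissible codes. Our lower bounds apply to any solution of it, but our constructions do not optimize average latency.

Three questions remain:

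- **Unrestricted nonlinear codes.** For fixed $k\ge5$, we only know that their exponent lies between $1/4$ and $1/3$.
- **Linear codes with fixed $k\ge5$.** The exact exponent is open, and by Remark 1 it is linked to the length of almost MDS codes.
- **Large $k$.** Proposition 1 gives a lower bound of order $\sqrt k$, while Theorem 1 has a term linear in $k$.

## Appendix

### A. Statement and Proof of Lemma 2

*Every set of at most $s=M(k,q)-k(q+k-2)$ nodes has a valid assignment.*

*Proof.* Assume $s\ge1$. Let $P\subseteq\mathbb F_q^k$ be a set of $M(k,q)$ vectors, any $k-1$ of which are independent.

We first show that a hyperplane $\Pi$ contains at most $q+k-2$ vectors of $P$. We may assume that it contains at least $k-3$. Fix $k-3$ of them, with span $L$. The $q+1$ subspaces of dimension $k-2$ between $L$ and $\Pi$ cover $\Pi$, and each contains at most one further vector of $P$. The total is at most $(k-3)+(q+1)$.

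We now show by induction on $|U|\le s$ that $U$ has a valid assignment by *distinct* vectors of $P$. By (1), some $u\in U$ lies in at most $k$ of the sets $N_i$ that are contained in $U$. Assign vectors to $U\setminus\{u\}$ by induction. In each of these sets, the other $k-1$ vectors span a hyperplane.

The vectors already used and these hyperplanes together exclude at most $s-1+k(q+k-2)<|P|$ elements of $P$. Let $g_u$ be any remaining element. Every $N_i\subseteq U$ now carries a basis. Every other $N_i\cap U$ carries at most $k-1$ distinct vectors of $P$, which are independent. ∎

### B. Statement and Proof of Lemma 5

*If $|\Sigma|=Q\ge2$, $|\Omega|=Q^{2r+1}$ and $m\ge C_rQ^{1+1/r}$, then at least a fraction $\delta_r/Q^2$ of the $2r$-subsets of $[m]$ are not free.*

*Proof.* Put $t=2r$, $\mu=m/Q$ and $C_r=2^{t+3}t^t$. Then
$$\mu\ge1,\qquad m\ge2t,\qquad\mu^r\ge2^{t+3}t^tQ.\tag{5}$$
Let $p_j$ be the fraction of $j$-subsets of $[m]$ that are not free, and let $p=p_t$. Since subsets of free sets are free, $p_j\le p$ for $j\le t$. We may assume $p\le1/2$.

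**Step 1: A polynomial and its truncation to free sets.** Write $(z)_j=z(z-1)\cdots(z-j+1)$. Each power $z^a$ is a combination of $(z)_0,\dots,(z)_a$ with constant coefficients. Since $\mu\ge1$, expanding gives
$$\left(\frac z\mu-1\right)^t=\sum_{j=0}^t\gamma_j\frac{(z)_j}{\mu^j},\qquad\gamma_t=1,\quad|\gamma_j|\le\Gamma,\tag{6}$$
where $\Gamma\ge1$ depends only on $t$.

Let $T\subseteq[m]$ and $z=|T|$. Define the following quantities.

- $\nu_j(T)$ is $\mu^{-j}$ times the number of ordered $j$-tuples of distinct elements of $T$ that form a free set.
- $\varepsilon_j(T)$ is $\mu^{-j-1}$ times the number of ordered $(j+1)$-tuples of distinct elements of $T$ that do not form a free set, although their first $j$ entries do.

We have $\nu_0=1$. Counting the extensions of free $j$-tuples gives
$$\nu_{j+1}+\varepsilon_j=y_j\nu_j,\qquad y_j=\frac{z-j}\mu,\qquad0\le j<t.\tag{7}$$
Put $f=\sum_{j=0}^t\gamma_j\nu_j$ and $\varepsilon=\sum_{j=0}^{t-1}\varepsilon_j$.

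**Step 2: A pointwise bound.** Let $\Lambda=2t\Gamma$ and $K=t\Gamma(\Lambda+t)^t$. We claim that for every $T$,
$$f+K\varepsilon\ \ge\ \min\left\{\left(\frac z\mu-1\right)^t,\ \frac{\nu_t}2\right\}\ \ge\ 0.\tag{8}$$
The second inequality holds because $t$ is even.

Suppose first that $z\le\Lambda\mu+t$, so that $|y_j|\le\Lambda+t$. Let $d_j=(z)_j/\mu^j-\nu_j$. Then $d_0=0$, and (7) gives $d_{j+1}=y_jd_j+\varepsilon_j$. Hence $|d_j|\le(\Lambda+t)^t\varepsilon$ for all $j\le t$. By (6),
$$f=\left(\frac z\mu-1\right)^t-\sum_{j=1}^t\gamma_jd_j\ \ge\ \left(\frac z\mu-1\right)^t-K\varepsilon.$$

Suppose next that $z>\Lambda\mu+t$, so that $y_j\ge\Lambda\ge1$. Then (7) gives $\nu_j\le(\nu_{j+1}+\varepsilon_j)/\Lambda$. By downward induction, $\nu_j\le(\nu_t+\sum_{i=j}^{t-1}\varepsilon_i)/\Lambda$ for all $j<t$. Therefore
$$f\ \ge\ \nu_t-t\Gamma\,\frac{\nu_t+\varepsilon}\Lambda=\frac{\nu_t}2-\frac\varepsilon2.$$
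This proves (8).

For $T=[m]$ we have $z/\mu-1=Q-1\ge Q/2$. Also $\nu_t=(1-p)(m)_t/\mu^t\ge\frac12(Q/2)^t$, since $m\ge2t$. Thus
$$f([m])+K\varepsilon([m])\ge\frac{Q^t}{2^{t+2}}.\tag{9}$$

**Step 3: Averaging.** Let $w,w'$ be independent and uniform on $\Omega$, and let $T=\{x:Y_x(w)=Y_x(w')\}$. With probability $Q^{-t-1}$ we have $w=w'$, and then $T=[m]$. By (8) and (9),
$$\mathbb E[f+K\varepsilon]\ge\frac1{2^{t+2}Q}.\tag{10}$$

We now bound the same expectation from above. A free $j$-set is contained in $T$ with probability exactly $Q^{-j}$, so
$$\mathbb E\nu_j=(1-p_j)\frac{(m)_j}{m^j}.$$
At most $p\,m^{j+1}$ tuples are counted in $\varepsilon_j([m])$. Each lies in $T$ with probability at most $Q^{-j}$, because its first $j$ entries are free. Hence $\mathbb E\varepsilon_j\le pQ$.

Let $Z$ be binomial with parameters $m$ and $1/Q$. Then $\mathbb E(Z)_j/\mu^j=(m)_j/m^j$, and (6) gives
$$\mathbb Ef\le\mu^{-t}\,\mathbb E(Z-\mu)^t+(t+1)\Gamma p.$$

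Write $Z-\mu$ as a sum of $m$ independent centered indicators and expand its $t$-th power. Group the terms by the partition of $[t]$ that their indices induce. There are at most $t^t$ partitions, and one with a singleton block contributes zero. Any other has $a\le r$ blocks. It contributes at most $m^aQ^{-a}\le\mu^r$, because each absolute central moment of order at least two of an indicator is at most $1/Q$. Thus $\mathbb E(Z-\mu)^t\le t^t\mu^r$.

Combining these bounds with (10),
$$\frac1{2^{t+2}Q}\le\frac{t^t}{\mu^r}+\big((t+1)\Gamma+tK\big)\,pQ.$$
By (5), the first term on the right is at most half of the left side. Hence $p\ge\delta_r/Q^2$, where $\delta_r^{-1}=2^{t+3}((t+1)\Gamma+tK)$. ∎

### C. Proofs of Theorem 2 and Theorem 3(b)

Fix $r$, and choose $a_r\in(0,1]$ such that $2C_ra_r^{3+1/r}\le\delta_r/4$. Let $2r+1\le k\le n/2$. For a parameter $b\ge1$, put
$$Q_0=\left\lfloor a_r(n/b)^{r/(3r+1)}\right\rfloor,\qquad m=\left\lceil C_rQ_0^{1+1/r}\right\rceil.$$

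**Lemma 6.** *Suppose $Q_0\ge2$. Let $\mathcal A$ be a collection of at most $2^{mb}$ arrays, each with $m$ maps, alphabet size $Q\in[2,Q_0]$ and $|\Omega|=Q^{2r+1}$. There is an $n$-node hub network with parameter $r$ and $m$ hubs such that, in every array of $\mathcal A$, some $S_v$ is not free.*

*Proof.* Since $m\le2C_rQ_0^{1+1/r}$, the choice of $a_r$ gives
$$mbQ_0^2\le2C_r\,b\,Q_0^{3+1/r}\le\delta_rn/4.$$
In particular $m\le n/4$, so the number of leaves is $\ell=n-m-(k-1-2r)\ge n/4$.

Choose the sets $S_v$ independently and uniformly among the $2r$-subsets of $[m]$. Lemma 5 applies to every array in $\mathcal A$. In a given array, all the $S_v$ are therefore free with probability at most
$$(1-\delta_r/Q_0^2)^\ell\le e^{-\delta_rn/(4Q_0^2)}\le e^{-mb}.$$
The union bound over $\mathcal A$ is at most $(2/e)^{mb}<1$. ∎

Set $c_r=a_r/(2r+2)$. For the values of $b$ chosen below, it suffices to prove $Q>Q_0$, as this implies $Q>a_r(n/b)^{r/(3r+1)}$. This is automatic if $Q_0<2$, so assume $Q_0\ge2$.

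*Proof of Theorem 2.* Take $b=(2r+2)\log^2n$. For each prime power $Q=\pi^e\le Q_0$ with $\pi$ prime, put into $\mathcal A$ all arrays consisting of $m$ linear maps from $\mathbb F_\pi^{(2r+1)e}$ to $\mathbb F_\pi^e$. For each $Q$ there are
$$Q^{(2r+1)em}\le2^{(2r+1)m\log^2Q}$$
such arrays. Since $Q_0\le n$, we have $|\mathcal A|\le2^{mb}$. Take the network given by Lemma 6.

Suppose a linear code on it has stretch less than $2$ and alphabet size $Q=q^\alpha=\pi^e\le Q_0$. Its encoders are $\mathbb F_\pi$-linear. By Lemma 3, the common kernel $\Omega$ of the anchor encoders has dimension $(2r+1)e$ over $\mathbb F_\pi$. After choosing bases of $\Omega$ and $\Sigma$, which does not affect freeness, the hub array belongs to $\mathcal A$. Some $S_v$ is then not free, contradicting Lemma 3. ∎

*Proof of Theorem 3(b).* Take $b=kB$. Consider all ways of choosing encoders from $\mathcal F$, over a common alphabet of size $Q\le Q_0$, for the $k-1-2r$ anchors and the $m$ hubs. Let $\mathcal A$ consist of the resulting hub arrays that have $|\Omega|=Q^{2r+1}$. This collection does not depend on the leaves, and $|\mathcal A|\le2^{B(k+m)}\le2^{mb}$.

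Take the network given by Lemma 6. Suppose a code on it has stretch less than $2$, encoders in $\mathcal F$ and $Q\le Q_0$. By Lemma 3, its hub array lies in $\mathcal A$ and has every $S_v$ free. This contradicts the choice of the network. ∎
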